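# Sharp Bounds on the Advantage of Ensembles of Kernel Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much more accurate an ensemble of $p$ separately trained kernel predictors can be than the best predictor trained on a combination of the same kernels. For kernel ridge regression on an arbitrary fixed design, we convert any non-negative ensemble of risk $\varepsilon$ into a single combined kernel. For convex weights, the resulting risk is $O(\varepsilon^{2/3})$ when $p$ is fixed and $O(\varepsilon^{1/2})$ uniformly in $p$. For general non-negative weights, the exponents are $1/3$ and $1/4$. We prove matching lower bounds for all $p\ge 2$ and $\varepsilon$, valid for every method of learning the kernel. Out of sample, no such conversion exists: the average of two SVMs can have error $O(1/m)$ after $m$ examples while the best combination of their kernels learns arbitrarily slowly.

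## 1 Introduction

A learner given $p$ base kernels can combine either the kernels or the predictors they produce. The first approach, known as *learning kernels*, selects a non-negative combination of the base kernels and trains one predictor with it [11, 6]. The second trains one predictor per kernel and returns a non-negative combination of these predictors. Cortes, Mohri, and Rostamizadeh [7] call the result an *ensemble of kernel predictors* (EKP). Their experiments, like those of [10], show EKPs outperforming learning kernel algorithms on several tasks.

Two explanations are possible. The algorithms may have missed a good combined kernel, or there may be no combined kernel as good as the ensemble. The hypothesis sets analyzed in [7] cannot decide between the two, since for $L_1$ regularization and equal radii they coincide (Section 2). We therefore ask: ($\mathcal Q$) *if an EKP has risk $\varepsilon$, how large can the risk of the best combined kernel be?*

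**Relationship with model averaging** The statistical literature compares an average of estimators with the best single one. For nested least-squares models, under regularity conditions, the two risks have the same order [14, 17]. Cui and Yang [8] recently characterized, under assumptions on an oracle path, when averaging non-nested models improves the order. The competitor in ($\mathcal Q$) is much stronger than the best single estimator. It can merge any of the models, rescale each one, and refit.

**Previous work on ensembles and joint training** Ruben et al. [16] show, using deterministic equivalents, that one optimally tuned random-feature model beats an ensemble with the same total number of features. Mahler [12] proves that, for certain targets, a joint ridge fit on random trees has a faster rate than an average of separate fits. In the other direction, Didisheim et al. [9] show that splitting the features and ensembling can beat a single ridge regression in a high-dimensional limit. These results concern particular random models. We know of no earlier answer to ($\mathcal Q$) for arbitrary kernels.

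**Our contribution** We answer ($\mathcal Q$) up to constant factors for kernel ridge regression (KRR) on a fixed design. Let $\bar p=\min(p,\varepsilon^{-1/2})$ and

$$\Psi_1=(\bar p\,\varepsilon^2)^{1/3},\qquad \Psi_+=\max\big\{\varepsilon^{1/3},(\bar p\,\varepsilon)^{1/2}\big\}. \tag{1}$$

The answer is $\Psi_1$ for $L_1$-regularized EKPs. It is $\Psi_+$ for $L_q$-regularized EKPs with any $q>1$, and remains $\Psi_+$ if the norm constraint is removed. The sign constraint, recommended by Breiman for stacking [5], cannot be removed (Table 1). We also prove that for out-of-sample error the advantage of an EKP is unlimited, for both KRR and support vector machines (SVMs).

| Ensemble weights | fixed $p\ge2$ | unrestricted $p$ |
|---|---|---|
| convex | $\varepsilon^{2/3}$ | $\varepsilon^{1/2}$ |
| non-negative | $\varepsilon^{1/3}$ | $\varepsilon^{1/4}$ |
| signed | $1$ | $1$ |

Table 1: Worst-case order of the fixed-design risk of the best combined kernel, given an ensemble of risk $\varepsilon$.

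Section 2 sets up the comparison. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 treats out-of-sample error.

## 2 Learning Scenario

Until Section 5, the points $x_1,\dots,x_m$ are fixed and $\mathbf K_1,\dots,\mathbf K_p$ are arbitrary positive semidefinite (PSD) kernel matrices. We equip $\mathbb R^m$ with the inner product $\langle a,b\rangle=a^\top b/m$ and its norm. The labels are $y=f+\xi$, with $\mathrm E[\xi]=0$ and $\mathrm E[\xi\xi^\top]=\sigma^2I$. After rescaling, we may assume $\|f\|\le1$ and $\sigma\le1$. For a symmetric matrix $S$, the risk of the predictor $Sy$ is

$$R(S)=\mathrm E\|Sy-f\|^2=\|f-Sf\|^2+\tau(S^2),\qquad \tau=\tfrac{\sigma^2}{m}\mathrm{Tr}.$$

We call these two terms the bias and the variance.

Let $\phi(A)=A(I+A)^{-1}$. With parameter $\lambda_k>0$, KRR on the $k$th kernel returns $S_ky$, where $S_k=\phi(A_k)$ and $A_k=\mathbf K_k/\lambda_k$. An EKP returns $S_\mu y$, where $S_\mu=\sum_k\mu_kS_k$ and $\mu\ge0$. As in [7], it is $L_q$-regularized if $\mu\in\Delta_q=\{\mu\ge0:\sum_k\mu_k^q=1\}$.

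A combined kernel gives the predictor $\phi(\mathbf K_t)y$, where $\mathbf K_t=\sum_kt_k\mathbf K_k$ and $t\ge0$. The ridge parameter is absorbed into $t$. Define

$$R_{\rm LK}=\inf_{t\ge0}R(\phi(\mathbf K_t)),\qquad \underline R_{\rm LK}=\mathrm E\Big[\inf_{t\ge0}\|\phi(\mathbf K_t)y-f\|^2\Big].$$

Then $\underline R_{\rm LK}\le R_{\rm LK}$. We bound the larger quantity from above and the smaller from below. Our lower bounds thus apply to every rule for choosing $t$, even one that sees both $y$ and $f$.

Norm constraints do not distinguish the two approaches when $q=1$. If $\mu\in\Delta_1$ and $\|h_k\|_{K_k}\le\Lambda$ for all $k$, Aronszajn's formula for a sum of kernels [2] gives

$$\Big\|\sum_k\mu_kh_k\Big\|_{K_\mu}^2\le\sum_k\mu_k\|h_k\|_{K_k}^2\le\Lambda^2.$$

The inclusion $H_p^1\subseteq\mathcal E_p^1$ of [7] is therefore an equality, as also follows from [13]. The differences found below come from how the predictors are trained.

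## 3 Theoretical Analysis

Throughout this section, $\mu\ge0$ and $R(S_\mu)\le\varepsilon$, with $\varepsilon\in(0,1]$. Let

$$v_k=\tau(S_k^2),\qquad g_k=\langle f,S_k(I-S_k)f\rangle\ge0.$$

We have $\tau(S_kS_l)\ge0$, $S_k^2\preceq S_k$, and $\tau(S_\mu)^2\le\tau(I)\tau(S_\mu^2)\le\varepsilon$. Consequently,

$$\sum_k\mu_k^2v_k\le\varepsilon,\qquad \sum_k\mu_kv_k\le\sqrt\varepsilon,\qquad \tau(S_\nu^2)\le u^2\tau(S_\mu^2)\ \text{ if }0\le\nu\le u\mu. \tag{2}$$

We will add up a random multiset of the matrices $A_k$, following Maurey's sampling method [15]. The variance of the resulting predictor is controlled by the next lemma. It is a case of the subadditivity inequalities of [1, 4], and we include a direct proof.

**Lemma 1.** *For any PSD matrices $B_1,\dots,B_n$,*

$$\mathrm{Tr}\Big[\phi\Big(\sum_iB_i\Big)^2\Big]\le\mathrm{Tr}\Big[\Big(\sum_i\phi(B_i)\Big)^2\Big].$$

*Proof.* Let $B=\sum_iB_i$ and $Q=\phi(B)$. Since inversion reverses the PSD order, $Q\succeq\phi(B_i)$. Suppose $B_ie=\beta e$ with $e^\top e=1$, and put $z=e^\top Qe\ge\phi(\beta)$. Then

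$$\beta\,e^\top Q(I-Q)e\le\beta z(1-z)\le\beta z(1-\phi(\beta))=z\,\phi(\beta).$$

Summing over an eigenbasis of $B_i$, and then over $i$, gives

$$\mathrm{Tr}[Q^2]=\mathrm{Tr}[Q(I-Q)B]\le\mathrm{Tr}\Big[Q\sum_i\phi(B_i)\Big].$$

The Cauchy–Schwarz inequality completes the proof. □

**Proposition 1.** *Let $n_1,\dots,n_p$ be non-negative integers, and let $c\in\mathbb R^p$ satisfy $c_k=0$ whenever $n_k=0$. Then, for $A=\sum_kn_kA_k$ and with the convention $0/0=0$,*

$$R_{\rm LK}\le R(\phi(A))\le\|f-S_cf\|^2+\sum_k\frac{c_k^2}{n_k}g_k+\tau(S_n^2).$$

*Proof.* By Lemma 1, the variance is at most $\tau(S_n^2)$. The bias is $\|z\|^2$, where $z=(I+A)^{-1}f$. Let $a_k=c_k(I+A_k)^{-1}f$, so that $A_ka_k=c_kS_kf$ and $\langle a_k,A_ka_k\rangle=c_k^2g_k$. Then

$$\begin{aligned}\|z\|^2&\le\langle z,(I+A)z\rangle=2\langle z,f\rangle-\langle z,(I+A)z\rangle\\&=\big[2\langle z,f-S_cf\rangle-\|z\|^2\big]+\sum_k\big[2\langle z,A_ka_k\rangle-n_k\langle z,A_kz\rangle\big].\end{aligned}$$

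Completing the square in each bracket gives the bound. □

### 3.1 Guarantees for $L_1$-regularized EKPs

**Theorem 1.** *If $\mu\in\Delta_1$ and $R(S_\mu)\le\varepsilon\le1$, then $R_{\rm LK}\le24\,\Psi_1$.*

*Proof.* Let $r_k=f-S_kf$ and $b_k=\langle f,r_k\rangle=\|r_k\|^2+g_k$. Since the weights sum to one,

$$\sum_k\mu_kb_k=\langle f,f-S_\mu f\rangle\le\sqrt\varepsilon. \tag{3}$$

Together with (2), this gives $\sum_k\mu_kR(S_k)\le2\sqrt\varepsilon$, which settles the case $p\ge\varepsilon^{-1/2}$.

Otherwise, $\rho=\Psi_1$ satisfies $\rho^3=p\varepsilon^2$ and $\varepsilon\le\rho\le\sqrt\varepsilon$. We first discard the kernels of large variance. Let $G=\{k:v_k\le4\rho\}$ and $M=\sum_{k\notin G}\mu_k$. By (2),

$$M^2\le p\sum_{k\notin G}\mu_k^2\le\frac{p\varepsilon}{4\rho}=\frac{\rho^2}{4\varepsilon}\le\frac14.$$

By Cauchy–Schwarz and (3), $\|\sum_{k\notin G}\mu_kr_k\|^2\le M\sqrt\varepsilon\le\rho/2$. Let $\pi$ be the distribution $\mu$ conditioned on $G$. Then $\pi\le2\mu$, and

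$$\Big\|\sum_k\pi_kr_k\Big\|^2\le8\Big(\varepsilon+\frac\rho2\Big)\le12\rho,$$

$$\sum_k\pi_kv_k\le2\Big(\sum_k\mu_k^2v_k\Big)^{1/2}\Big(\sum_{k\in G}v_k\Big)^{1/2}\le4\sqrt{p\rho\varepsilon}.$$

Draw $N=\lfloor\sqrt\varepsilon/\rho\rfloor\ge1$ indices independently from $\pi$. Let $n_k$ count the draws of $k$, and set $c=n/N$. Taking expectations in Proposition 1 yields

$$\begin{aligned}R_{\rm LK}&\le\Big\|\sum_k\pi_kr_k\Big\|^2+\frac1N\sum_k\pi_kb_k+N^2\tau(S_\pi^2)+N\sum_k\pi_kv_k\\&\le12\rho+\frac{2\sqrt\varepsilon}N+4N^2\varepsilon+4N\sqrt{p\rho\varepsilon}.\end{aligned}$$

Since $\sqrt\varepsilon/(2\rho)\le N\le\sqrt\varepsilon/\rho$, each of the last three terms is at most $4\rho$. □

If the kernel matrices commute, then $\langle r_k,r_l\rangle\ge0$. In that case $\sum_k\mu_k^2R(S_k)\le\varepsilon$, and so $R_{\rm LK}\le p\varepsilon$. For fixed $p$, a convex ensemble can thus improve the rate only when the kernel matrices do not commute.

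### 3.2 Guarantees for general non-negative EKPs

**Theorem 2.** *If $\mu\ge0$ and $R(S_\mu)\le\varepsilon\le1$, then $R_{\rm LK}\le5\,\Psi_+$.*

*Proof.* Ignore the indices with $\mu_k=0$. Let $u=1/\Psi_+\ge1$ and choose $0<\nu_k\le u\mu_k$. Let the $n_k$ be independent Poisson variables with means $\nu_k$, and set $c_k=\mu_kn_k/\nu_k$. Then

$$\mathrm E[c_k]=\mu_k,\qquad \mathrm{Var}[c_k]=\mathrm E\Big[\frac{c_k^2}{n_k}\Big]=\frac{\mu_k^2}{\nu_k},\qquad \mathrm E[\tau(S_n^2)]=\tau(S_\nu^2)+\sum_k\nu_kv_k.$$

Since $\|S_kf\|^2+g_k=\langle f,S_kf\rangle$, Proposition 1 and (2) give

$$R_{\rm LK}\le u^2\varepsilon+\sum_k\frac{\mu_k^2}{\nu_k}\langle f,S_kf\rangle+\sum_k\nu_kv_k. \tag{4}$$

Note that $u^2\varepsilon\le\Psi_+$, that $\langle f,S_kf\rangle\le1$, and that $\langle f,S_\mu f\rangle\le1+\sqrt\varepsilon\le2$.

If $p\ge\varepsilon^{-1/2}$, then $\Psi_+=\varepsilon^{1/4}$ and we take $\nu=u\mu$. The two sums in (4) are at most $2/u=2\Psi_+$ and $u\sqrt\varepsilon=\Psi_+$.

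Otherwise, we take $\nu_k=u\min(\mu_k,p\mu_k^2)$, so that $\mu_k^2/\nu_k\le(\mu_k+1/p)/u$. The two sums are at most $3/u=3\Psi_+$ and $up\varepsilon\le\Psi_+$. □

No norm of $\mu$ appears in the bound. Both proofs also describe algorithms: given the ensemble's parameters, $\sigma$, and $\varepsilon$, they sample the combined kernel without access to $f$.

### 3.3 Learned ensemble parameters

In practice, $\mu$ and $\lambda$ are selected from data. The next result extends Theorems 1 and 2 to that case, at the cost of an additive term in $\sqrt\varepsilon$.

**Proposition 2.** *Let the noise be Gaussian and let $W=p^{1-1/q}$. Let $\hat h$ be an EKP whose parameters $\mu\in\Delta_q$ and $\lambda$ depend arbitrarily on the data. Then some EKP with deterministic parameters $\mu\in\Delta_q$ and $\lambda$ satisfies*

$$\sqrt{R(S_\mu)}\le\mathrm E\|\hat h-f\|+\frac W{\sqrt m}\Big(4+\sqrt{2p\log(pm^3)}\Big).$$

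*Proof.* For each $k$, divide the range $[0,m]$ of $\mathrm{Tr}[S_k]$ into $m^2$ equal intervals and the range $[0,W]$ of $\mu_k$ into $pm$ equal intervals. This partitions the parameters into at most $(pm^3)^p$ cells. Because $S_k$ is monotone in $\lambda_k$ for the PSD order, it varies by at most $1/m$ in operator norm within a cell. Since $\|\mu\|_1\le W$, the matrix $S_\mu$ varies by at most $2W/m$.

Choose one representative $S$ per non-empty cell and let $Z_S=\|Sy-f\|$. Since $\mathrm E\|y\|\le\sqrt2$,

$$\mathrm E[\min_SZ_S]\le\mathrm E\|\hat h-f\|+3W/m.$$

Each $Z_S$ is a $(W/\sqrt m)$-Lipschitz function of a standard Gaussian vector. It therefore has variance at most $W^2/m$ and is sub-Gaussian with that variance factor [3]. Hence

$$\sqrt{R(S)}\le\mathrm E[Z_S]+\frac W{\sqrt m},\qquad \mathrm E\big[\max_S(\mathrm E[Z_S]-Z_S)\big]\le W\sqrt{\frac{2p\log(pm^3)}m}.$$

These three inequalities give the claim for the representative minimizing $\mathrm E[Z_S]$. □

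## 4 Lower Bounds

**Theorem 3.** *For each $q\in[1,\infty)$ there are constants $c_q,C_q>0$ with the following property. For all $p\ge2$, $\varepsilon\in(0,1]$, and $m\ge C_q/\varepsilon$, there is a problem with standard Gaussian noise and $\|f\|=1$ on which an $L_q$-regularized EKP has risk at most $\varepsilon$, while*

$$\underline R_{\rm LK}\ge c_1\Psi_1\quad\text{if }q=1,\qquad\qquad \underline R_{\rm LK}\ge c_q\Psi_+\quad\text{if }q>1.$$

In particular, an ensemble can have risk $O(1/m)$ while the best combined kernel has risk of order $m^{-2/3}$, $m^{-1/2}$, $m^{-1/3}$, or $m^{-1/4}$, according to the corresponding entry of Table 1.

All our examples have the following form. Take a Euclidean space $U$, a unit vector $f\in U$, and PSD operators $B_1,\dots,B_p$ on $U$. Take also an integer $J\ge1$, a number $d>0$ with $Jd\le1/2$, and scalars $\kappa_{kj}\ge0$. Operators and scalars that we do not specify are zero.

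Embed $U$ isometrically in $\mathbb R^m$. Choose subspaces $V_1,\dots,V_J$ of dimension $\lfloor dm\rfloor$, orthogonal to $U$ and to each other. The matrix $\mathbf K_k$ acts as $B_k$ on $U$, as $\kappa_{kj}I$ on $V_j$, and as zero on the remaining orthogonal complement. Thus $U$ contains the signal and the $V_j$ contain only noise. With $B_t=\sum_kt_kB_k$, define

$$F(t)=\|(I+B_t)^{-1}f\|^2+d\sum_{j=1}^J\phi\Big(\sum_kt_k\kappa_{kj}\Big)^2.$$

**Lemma 2.** *If $F(t)\ge r>0$ for all $t\ge0$ and $m\ge64\max(J/d,\dim U/r)$, then $\underline R_{\rm LK}\ge r/32$.*

*Proof.* Let $\xi_U$ and $\xi_j$ be the projections of $\xi$ on $U$ and $V_j$. The variable $m\|\xi_j\|^2$ is chi-squared with at least $dm/2$ degrees of freedom. By Chebyshev's inequality, $\Pr[\|\xi_j\|^2<d/4]\le16/(dm)\le1/(4J)$. By Markov's inequality, $\Pr[\|\xi_U\|^2>r/16]\le1/4$. With probability at least $1/2$, none of these events occurs, and then for all $t$,

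$$\|\phi(\mathbf K_t)y-f\|\ge\tfrac12\sqrt{F(t)}-\|\xi_U\|\ge\tfrac14\sqrt r.\qquad\square$$

We will bound $F$ using test vectors $e\ne0$. From $\langle e,f\rangle=\langle(I+B_t)e,(I+B_t)^{-1}f\rangle$, we obtain

$$\|B_te\|\le\|e\|\quad\Longrightarrow\quad F(t)\ge\frac{\langle e,f\rangle^2}{4\|e\|^2}. \tag{5}$$

*Proof of Theorem 3.* In each example, the $B_k$ have rank at most two and the non-zero kernels have total weight at most two. The variance of the ensemble on $U$ is then at most $16/m$, which is at most $\varepsilon/4$ if $C_q\ge64$. It suffices to bound the bias plus the variance on the $V_j$ by $\varepsilon/2$. By continuity, we may do so in the limit $\lambda_k\to0$.

Let $n=\min(p-1,\lfloor\varepsilon^{-1/2}\rfloor)$, so that $\bar p/2\le n\le\bar p$.

**Case $q=1$.** Let $\eta=\varepsilon/5$ and $\rho=(n\eta^2)^{1/3}\ge\Psi_1/4$. Then $n\rho\le1$ and $\rho^{3/2}/\sqrt n=\eta$. Define $\alpha,\beta\in(0,\pi/4]$ by

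$$\sin^2\alpha=\rho/2,\qquad\sin^2\beta=\tfrac12\sqrt{\rho/n}.$$

Take $U=\mathbb R^2$, $f=(1,0)$, $J=n$, and $d=\rho/2$. For $k\le n$, let $B_k$ be the projection on $(\cos\beta,-\sin\beta)$ and let $\kappa_{kk}=n$. Let $B_{n+1}$ be the projection on $(\cos\alpha,\sin\alpha)$.

Give weight $M/n$ to each of the first $n$ predictors and weight $1-M$ to predictor $n+1$, where

$$M=\frac{\sin2\alpha}{\sin2\alpha+\sin2\beta},\qquad M^2\le\frac{2\sin^2\alpha}{\sin^2\beta}=2\sqrt{n\rho}.$$

As $\lambda_k\to0$, the residual $f-S_\mu f$ tends to

$$(1-M)\big(\sin^2\alpha,-\tfrac12\sin2\alpha\big)+M\big(\sin^2\beta,\tfrac12\sin2\beta\big).$$

The second coordinate vanishes by the choice of $M$. The bias is therefore at most $\rho^2/2+M^2\rho/(2n)\le3\eta/2$. The variance on the $V_j$ is at most $M^2d/n\le\eta$. Their sum is at most $\varepsilon/2$.

Now fix $t\ge0$. If $t_k\ge1/n$ for some $k\le n$, then $F(t)\ge d/4=\rho/8$. Otherwise, (5) applies to $e=(\sin\alpha,-\cos\alpha)$ and gives the same bound. Since $n/\rho\le3/\varepsilon$, Lemma 2 applies with $r=\rho/8$ when $C_1$ is large enough.

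**Case $q>1$, the term $\varepsilon^{1/3}$.** Let $W=2^{1-1/q}\in(1,2)$ and $\theta=(W-1)/2$. For small $\omega>0$, consider the following vectors of $\mathbb R^2$:

$$g=(1,0),\qquad a=(1,(1-\theta)\omega),\qquad b=(1,-(1+\theta)\omega).$$

Define $\ell_a$ and $\ell_b$ by $1/\ell_a=W/(1+\theta)-a^\top a$ and $1/\ell_b=W/(1-\theta)-b^\top b$. Then

$$\phi(\ell_aaa^\top)=\frac{1+\theta}Waa^\top,\qquad\phi(\ell_bbb^\top)=\frac{1-\theta}Wbb^\top.$$

As $\omega\to0$, we have $\ell_a\to(1+\theta)/\theta$ and $\ell_b\to(1-\theta)/(3\theta)$. Hence there are $\omega_0\in(0,1/2]$ and $C\ge1$, depending only on $q$, such that for all $\omega\le\omega_0$,

$$\ell_a,\ell_b>0,\qquad3(\ell_a+\ell_b)\le C,\qquad(1-\theta)\ell_a-(1+\theta)\ell_b\ge1/C.$$

Take $\omega=\omega_0\varepsilon^{1/6}$, $U=\mathbb R^2\oplus\mathbb R^2$, $f=(g,g)/\sqrt2$, $J=1$, $d=1/2$, and

$$B_1=\ell_aaa^\top\oplus\ell_bbb^\top,\qquad B_2=\ell_bbb^\top\oplus\ell_aaa^\top,\qquad\kappa_{11}=\kappa_{21}=\omega^3.$$

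Use $\lambda_1=\lambda_2=1$ and $\mu_1=\mu_2=W/2=2^{-1/q}$. The bias is zero because $(1+\theta)a+(1-\theta)b=2g$. The variance on $V_1$ is at most $2\omega^6\le\varepsilon/2$.

Fix $t\ge0$ and assume, by symmetry, that $t_1\ge t_2$. If $Ct_1\omega^2\ge1$, then $F(t)\ge\frac12\phi(\omega/C)^2\ge\omega^2/(8C^2)$. Otherwise, the first block $T=t_1\ell_aaa^\top+t_2\ell_bbb^\top$ of $B_t$ satisfies

$$T_{11}\le Ct_1,\qquad T_{22}\le1,\qquad T_{12}\ge t_1\omega/C.$$

Since $(I+T)^{-1}g=(1+T_{22},-T_{12})/\det(I+T)$ and $\det(I+T)\le2(1+Ct_1)$,

$$\|(I+T)^{-1}g\|\ge\frac{\max(1,t_1\omega/C)}{2(1+Ct_1)}\ge\frac\omega{4C^2}.$$

Thus, for $C_q$ large enough, Lemma 2 applies with $r=\omega_0^2\varepsilon^{1/3}/(32C^4)$.

**Case $q>1$, the term $(\bar p\varepsilon)^{1/2}$.** Let $N=\lceil2/\sqrt{n\varepsilon}\,\rceil$. Then $N\le3/\sqrt{n\varepsilon}$ and $n\le N^2$. If $n<2N$, then $(n\varepsilon)^{3/2}<6\varepsilon$. In that case $(\bar p\varepsilon)^{1/2}\le3\varepsilon^{1/3}$ and the previous example suffices. Assume therefore that $n\ge2N$.

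We use equally correlated signal directions, each tied to its own noise directions, a device also found in Example 1 of [8]. Take $U=\mathbb R^n$ with its standard basis $(e_k)$, $f=\mathbf 1/\sqrt n$, $J=n$, and $d=1/(2N^2)$. For $k\le n$, let

$$w_k=\gamma(e_k-\mathbf 1/n),\qquad\text{where }\gamma^2(1-1/n)=W-1.$$

These vectors are orthogonal to $f$ and sum to zero. Let $B_k$ be the projection on $f+w_k$, so that $B_kf=(f+w_k)/W$, and let $\kappa_{kk}=n$.

Give each of the first $n$ predictors weight $W/n$. Since $n(W/n)^q\le1$, we can complete $\mu$ to an element of $\Delta_q$ using the zero kernel $\mathbf K_p$. As $\lambda_k\to0$, the bias tends to zero. The variance on the $V_j$ is at most $W^2d/n\le\varepsilon/2$.

Fix $t\ge0$. If at least $N$ indices $k\le n$ satisfy $t_k\ge1/n$, then $F(t)\ge Nd/4=1/(8N)$. Otherwise, choose a set $G\subset\{1,\dots,n\}$ of size $N$ containing all such indices, and let

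$$e=f-\zeta\sum_{k\in G}w_k,\qquad\zeta=\frac1{\gamma^2(1-N/n)}\le\frac2{W-1}.$$

Using $\langle w_k,w_l\rangle=\gamma^2(1_{k=l}-1/n)$, we find that $B_ke=0$ for $k\in G$, and hence $\|B_te\|\le\|e\|$. Also, $\langle e,f\rangle=1$ and $\|e\|^2=1+N\zeta\le3N/(W-1)$. By (5), in both situations,

$$F(t)\ge r:=\frac{W-1}{12N}\ge\frac{W-1}{36}\sqrt{n\varepsilon}.$$

Since $nN^2\le9/\varepsilon$, Lemma 2 applies for $C_q$ large enough. Choosing the better of the last two examples proves the theorem. □

**Signed weights.** Take $U=\mathbb R$, $f=1$, $B_1=1$, $B_2=0$, $J=1$, $d=1/2$, and $\kappa_{11}=\kappa_{21}=1$. As $\lambda_1=\lambda_2\to0$, the risk of $S_1-S_2$ tends to $1/m$. However, $F(t)\ge(1+t_1)^{-2}+\phi(t_1)^2/2\ge1/8$ for all $t$. With Lemma 2, this gives the last row of Table 1.

**The reverse comparison.** A good combined kernel does not imply a good ensemble. Take $U=\mathbb R^2$ and $f=(1,0)$, and let $B_1$ and $B_2$ project on $(1,1)$ and $(0,1)$. Then $R_{\rm LK}\le2/m$. But $S_2f=0$, so every $S_\mu$ has bias at least $1/2$. This is the familiar suppressor variable effect in regression.

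## 5 Out-of-Sample Error

We now draw $m$ examples i.i.d. and measure error on a new one. For a kernel $K$, let $h_K$ minimize

$$\|h\|_K^2+\sum_{i=1}^mL(h(x_i),y_i).$$

For SVMs, $L$ is the hinge loss and $\mathrm{err}(h)=\Pr[yh(x)\le0]$. For KRR, $L$ is the square loss and $\mathrm{err}(h)=\mathrm E[(h(x)-y)^2]$. In the next theorem, neither the kernels nor the distribution depend on $m$.

**Theorem 4.** *For every sequence $a_m\to0$, there are a distribution on a countable set, with deterministic labels in $\{-1,+1\}$, and two bounded, strictly positive definite kernels $K_1,K_2$ such that the following hold for both SVMs and KRR.*

1. *For each $m$ and all sufficiently small $\lambda>0$,*
$$\mathrm E\Big[\mathrm{err}\Big(\tfrac12h_{K_1/\lambda}+\tfrac12h_{K_2/\lambda}\Big)\Big]\le\frac{65}m.$$
2. *For all sufficiently large $m$,*
$$\mathrm E\Big[\inf_{t\ge0}\mathrm{err}(h_{t_1K_1+t_2K_2})\Big]\ge a_m.$$

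*Proof.* We may assume $a_m\ge m^{-1/2}$. For each $j\ge1$, choose an integer $m_j\ge1$ such that $a_m\le2^{-j-7}$ for all $m\ge m_j$, and let $\delta_j=1/(100m_j)$.

The input space is a disjoint union of cells. Cell $j$ has label $(-1)^j$ and consists of an anchor $o_j$ and two sets $Z_j^+$ and $Z_j^-$. The anchor has probability $2^{-j-1}$. Each of the two sets has $2m_j$ equally likely points and total probability $2^{-j-2}$.

Let $\psi_j^\pm$ equal $1$ at $o_j$, $3$ on $Z_j^\pm$, $-1$ on $Z_j^\mp$, and $0$ outside the cell. Then $(\psi_j^++\psi_j^-)/2=1$ on the cell. Let $D_j(x,x')$ equal $1$ if $x=x'\in Z_j^+\cup Z_j^-$ and $0$ otherwise. Define

$$P_j=\psi_j^+\otimes\psi_j^++D_j,\qquad Q_j=\delta_j\,\psi_j^-\otimes\psi_j^-+D_j,$$

$$K_1=\sum_{j\text{ even}}P_j+\sum_{j\text{ odd}}Q_j,\qquad K_2=\sum_{j\text{ even}}Q_j+\sum_{j\text{ odd}}P_j.$$

Both kernels are strictly positive definite and bounded by $10$. Training decouples over the cells. Both losses depend only on $yh(x)$, so when analyzing a cell we may take its label to be $+1$.

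**The ensemble.** On one cell, each kernel has the form $s\,\psi\otimes\psi+D$. Its hypotheses are $w\psi+u$, where $u$ vanishes at the anchor, and their squared norm is $w^2/s+\sum_xu(x)^2$. As $\lambda\to0$, the solution converges to the zero-loss hypothesis of minimum norm. That hypothesis has $u=0$ at unsampled points.

Suppose the anchor is sampled. For KRR, zero loss forces $w=1$. For SVMs, it forces $w\ge1$, and the best $u$ is $\max(0,1-w\psi)$ at sampled points. The resulting norm increases with $w$, so again $w=1$. The average of the two limiting predictors is therefore $1$ at unsampled points and has zero loss at sampled points. Its error on this cell tends to zero.

The pointwise error of the average is always at most $16$. This is clear for SVMs. For KRR, eliminating $u$ leaves an objective $\lambda w^2/s+\sum_xc_x(1-w\psi(x))^2$ with $c_x\ge0$. Since $|\psi|\le\psi^2$, its minimizer satisfies $|w|\le1$. Each prediction lies between $w\psi(x)$ and $1$, and hence in $[-3,3]$.

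By the reverse Fatou lemma, the upper limit of the expected error as $\lambda\to0$ is at most

$$16\sum_{j\ge1}2^{-j}e^{-m2^{-j-1}}\le32\int_0^\infty e^{-mx/2}\,dx=\frac{64}m.$$

**Combined kernels.** Let $j_0$ be the least $j$ with $a_m>2^{-j-7}$. For large $m$ we have $j_0\ge2$, so $m^{-1/2}\le a_m\le2^{-j_0-6}$. For both $j\in\{j_0,j_0+1\}$ we have $m<m_j$. The unsampled part of each $Z_j^\pm$ in these two cells therefore has probability at least $2^{-j_0-4}$.

The choice $t=0$ has error $1$. For any other $t$, in one of these two cells the combined kernel is $t'P_j+t''Q_j$ with $t'\ge t''$ and $t'>0$. Let $h$ be the solution on that cell, and let $\alpha_i$ be its representer coefficients. At the anchor and at unsampled points, $h=w_+\psi_j^++w_-\psi_j^-$, where

$$w_+=t'\sum_i\alpha_i\psi_j^+(x_i),\qquad w_-=t''\delta_j\sum_i\alpha_i\psi_j^-(x_i).$$

Changing $\psi_j^+$ to $1$ at the sampled points gives a zero-loss hypothesis of squared norm at most $(1+4m)/t'$. By the optimality of $h$,

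$$w_-^2\le t''\delta_j\|h\|_{t'P_j+t''Q_j}^2\le5m\delta_j<1/16.$$

The predictions at unsampled points of $Z_j^+$ and $Z_j^-$ are $h^+=3w_+-w_-$ and $h^-=3w_--w_+$.

For KRR, note that $h^++3h^-=8w_-<2$, so one of these predictions is below $1/2$. For every sample and every $t$, the error is thus at least $2^{-j_0-6}\ge a_m$.

For SVMs, consider the event that, in both cells, the anchor is sampled more often than $Z_j^-$. Since $m2^{-j_0}\to\infty$, Chebyshev's inequality shows that this event has probability at least $1/2$ for large $m$. We claim that $h^-<0$ on this event.

- If $h(o_j)=w_++w_-\ge1$, then $w_+>3/4>3w_-$.
- If $h(o_j)<1$, the optimality conditions give $\alpha_i\in[0,1/2]$, with $\alpha_i=1/2$ at every copy of the anchor. Hence $w_+\ge t'/2$, whereas $3w_-\le9mt''\delta_j/2<t'/2$.

On this event, every $t$ therefore has error at least $2^{-j_0-4}$. The expected infimum is at least $2^{-j_0-5}\ge a_m$. □

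## 6 Conclusion

We determined the largest possible advantage of an EKP over all combinations of its base kernels. On a fixed design, the advantage is polynomial, and its exact order depends on the number of kernels and on whether the weights are convex. Out of sample, it can be arbitrarily large. A gap between the two approaches therefore need not reflect any weakness of the algorithm used to learn the kernel.

Our lower bounds use specially constructed kernels and do not determine the gap for the Gaussian kernels of [7]. Theorem 4 also relies on small regularization parameters. It remains open whether a polynomial comparison holds out of sample when $\lambda_k\ge\sup_xK_k(x,x)$ for all $k$.
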